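# Volumes of approximate solution sets in radiant and coradiant dualities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large the sets of approximate solutions of a radiant problem in $\mathbb R^n$ ($n\ge2$) and of its dual can be at the same time. When the two sublevel sets of the objective which define them differ at most by a dilation of ratio $\lambda$, we find the greatest possible product of their volumes. It is of order $(\lambda-1)^{n+1}$ as $\lambda\to1$. It is attained only when the closures of both sets are linear images of the intersection of a ball with a solid hyperboloid. A similar result holds for coradiant problems. Both follow from a sharp Blaschke–Santaló inequality for two sets whose scalar products lie in an interval $[a,b]$ with $0\le a<b$. This inequality requires neither symmetry nor centering, and it has a functional form.

**Key words** Approximate solution. Blaschke–Santaló inequality. Coradiant function. Dual problem. Polarity. Quasiconvexity. Radiant function. Steiner symmetrization.

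## 1 Introduction

A function is *radiant* if its nonempty sublevel sets are convex and contain $0$. It is *coradiant* if its sublevel sets are convex, omit $0$ and are stable under dilations of ratio greater than $1$. Completing work of Thach [17], Penot [15] attached a dual problem to the minimization of such a function over a convex set. This dual has the same form and the same number of variables as the primal problem, so one can compare their sets of approximate solutions. The volume of such a set measures how poorly the objective locates the solution. The product of the two volumes does not depend on the choice of a basis.

Can both sets be large? We determine the maximum of this product and all the pairs of sets which attain it. For instance, let the objective be convex on $\mathbb R^n$, $n\ge2$, with minimum $0$ at the origin, and let $0<s<r$. Then the primal feasible points of value at most $r$ and the dual feasible points of value at least $s$ have a volume product at most

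$$\operatorname{vol}\big\{(x',x_n):\ x_n\ge0,\ \ 1+\|x'\|^2\le x_n^2\le r/s-\|x'\|^2\big\}^2 .$$

Equality occurs for the minimization of the Euclidean norm over a suitable hyperboloid.

The question is governed by a peculiarity of [15]: the objective and the feasible set are dualized by two opposite polarities. Scalar products of approximate solutions are therefore confined between two positive numbers. Our main result, Theorem 5, gives the sharp bound for the volume product of any two measurable sets whose scalar products lie in $[a,b]$, with $0\le a<b$. For $a=-b$ this problem is solved by the classical Blaschke–Santaló inequality. To our knowledge it has not been considered for $a\ge0$.

Several earlier results are related. Freund [9] compared the norms of primal level sets with the inscribed sizes of dual level sets in conic programming. Arya, Arya, da Fonseca and Mount [5] found the order $\varepsilon^{n+1}$, with constants depending on $n$, for the volume product of an $\varepsilon$-cap of a convex body and an associated cap of its polar. The closest result is due to Artstein-Avidan, Sadovsky and Wyczesany [4, Thm 1.7]. They showed that, among sets symmetric about an axis, a hyperboloid maximizes the product of Gaussian measures for the polarity $\langle x,y\rangle\ge1$. That statement is an average over all levels for the Euclidean objective, whereas ours is linearly invariant and holds level by level. Other recent inequalities concern the usual polarity without centering, either in a fixed slab with symmetric sections [1] or for Gaussian measures [2].

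Our tools are classical. We use Steiner symmetrization as Meyer and Pajor [13] do, together with an inequality of Ball [7] (see also [14]). We treat symmetric sections by monotone transport, as in [1]. Here the origin cannot be moved, so the bisecting hyperplanes which symmetrization requires have to be found by rotation. This provides only $n-1$ symmetries, and the condition $a\ge0$ replaces the missing one.

## 2 A framework for approximate solutions

Throughout, $X:=\mathbb R^n$ with $n\ge2$ is identified with its dual, and $x=(x',x_n)$ with $x'\in\mathbb R^{n-1}$. We write $\|\cdot\|$ for the Euclidean norm, $B$ for its closed unit ball, $|A|$ for Lebesgue measure and $\omega_k$ for the volume of the unit ball of $\mathbb R^k$. We agree that $0\cdot\infty=0$. A *body* is a compact convex set with nonempty interior. As in [15], $A^\Delta$, $A^\wedge$, $A^\nabla$, $A^\vee$ are the sets of $y$ such that, for all $x\in A$, the number $\langle x,y\rangle$ is respectively $\le1$, $<1$, $\ge1$, $>1$.

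Let $f:X\to\mathbb R\cup\{+\infty\}$ and let $F$ be nonempty and convex. The problem and its two duals are

$$\begin{array}{lll}
(P)&\text{minimize } f(x)& x\in F,\\
(D^\wedge)&\text{maximize } -f^\wedge(y):=\inf\{f(x):\langle x,y\rangle\ge1\}& y\in F^\nabla,\\
(D^\vee)&\text{maximize } -f^\vee(y):=\inf\{f(x):\langle x,y\rangle\le1\}& y\in F^\Delta .
\end{array}$$

The first dual is used for radiant $f$ and the second for coradiant $f$. Let $S(r):=F\cap[f\le r]$. Let $Y_\wedge(s)$ and $Y_\vee(s)$ be the sets of feasible points of value at least $s$ in $(D^\wedge)$ and $(D^\vee)$. The definitions give

$$Y_\wedge(s)=F^\nabla\cap[f<s]^\wedge,\qquad Y_\vee(s)=F^\Delta\cap[f<s]^\vee. \tag{1}$$

These sets are convex, hence measurable, and so is $S(r)$ when $f$ is quasiconvex.

Let us introduce the extremal sets. Put $Q(x):=x_n^2-\|x'\|^2$. If $x_n\ge\|x'\|$ and $y_n\ge\|y'\|$, the Cauchy–Schwarz inequality in the plane gives $x_ny_n\ge\sqrt{Q(x)Q(y)}+\|x'\|\|y'\|$. Hence

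$$\sqrt{Q(x)Q(y)}\le\langle x,y\rangle\le\|x\|\|y\|. \tag{2}$$

The solid hyperboloid $H:=\{x:x_n\ge0,\ Q(x)\ge1\}$ satisfies $H^\nabla=H$ [4, Rem. 1.8]. For $0\le a<b$ we define the *lens*

$$\Lambda(a,b):=\{x\in X:\ x_n\ge0,\ Q(x)\ge a,\ \|x\|^2\le b\}.$$

It is a body. Its section at height $t\in[\sqrt a,\sqrt b]$ is a ball of radius $m(t^2)^{1/2}$, where $m(\tau):=\min(\tau-a,b-\tau)$. Thus

$$|\Lambda(a,b)|=\omega_{n-1}\int_{\sqrt a}^{\sqrt b}m(t^2)^{(n-1)/2}\,dt. \tag{3}$$

For $\lambda>1$ we set

$$V(\lambda):=|\Lambda(1,\lambda)|^2,\qquad c_n:=\frac{\omega_{n-1}^2}{2^{n-1}(n+1)^2}.$$

**Lemma 1** *One has $\lambda^{-1}c_n(\lambda-1)^{n+1}\le V(\lambda)\le c_n(\lambda-1)^{n+1}$.*

*Proof.* Substitute $\tau=t^2$ in (3). Then $dt=d\tau/(2\sqrt\tau)$ with $1\le\tau\le\lambda$, and

$$\int_1^\lambda m(\tau)^{(n-1)/2}d\tau=\frac4{n+1}\Big(\frac{\lambda-1}2\Big)^{(n+1)/2}.\qquad\square$$

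The competition between the two volumes can be seen on an example.

**Example.** Given $\kappa_1,\dots,\kappa_{n-1}>0$, let $f:=\|\cdot\|$ and $F:=\{x:x_n\ge(1+\sum_i\kappa_ix_i^2)^{1/2}\}$. Since $F$ is a diagonal image of $H$, the set $F^\nabla$ has the same form with $1/\kappa_i$ in place of $\kappa_i$. Both problems have value $1$. For $r=1/s=\sqrt\lambda$ we have $S(r)=F\cap\sqrt\lambda B$ and $Y_\wedge(s)=F^\nabla\cap\sqrt\lambda B$. The vertical chord of $S(r)$ over $x'$ has length $(\lambda-1-\sum_i(1+\kappa_i)x_i^2)^+$ divided by a number between $2$ and $2\sqrt\lambda$. A linear change of variables yields

$$\lim_{\lambda\to1}\frac{|S(r)|}{V(\lambda)^{1/2}}=\prod_i\Big(\frac2{1+\kappa_i}\Big)^{1/2},\qquad
\lim_{\lambda\to1}\frac{|S(r)|\,|Y_\wedge(s)|}{V(\lambda)}=\prod_i\frac{2\sqrt{\kappa_i}}{1+\kappa_i}.$$

Flattening $F$ enlarges the primal set and shrinks the dual one. The last product takes every value in $(0,1]$, so there is no general lower bound proportional to $V(\lambda)$.

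## 3 A mixed polarity

In this section and the next, $0\le a<b$ are fixed and $\Lambda:=\Lambda(a,b)$. We set

$$L^\diamond:=\{y\in X:\ \forall x\in L\ \ a\le\langle x,y\rangle\le b\}.$$

For $a=1$ this is $L^\nabla\cap bL^\Delta$. The pair $(L,M)$ is *admissible* if $M\subset L^\diamond$, or equivalently $L\subset M^\diamond$. By (2), the pair $(\Lambda,\Lambda)$ is admissible.

The set $L^\diamond$ is closed and convex. It is bounded when $L$ has interior points, since $|\langle x_1-x_2,y\rangle|\le b-a$ for $x_1,x_2\in L$ and $y\in L^\diamond$. For $T\in GL(n)$ one has $(TL)^\diamond=T^{-\top}L^\diamond$. Replacing $(L,M)$ by $(TL,T^{-\top}M)$ therefore preserves admissibility and the volume product.

We shall use three classical results (see [16], and [13] for the second).

- *Brunn–Minkowski.* For bodies $A,A'$ of $\mathbb R^k$ and $0<\theta<1$, one has $|\theta A+(1-\theta)A'|\ge|A|^\theta|A'|^{1-\theta}$, with equality only if $A'$ is a translate of $A$.
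- *Blaschke–Santaló.* For a body $A=-A$ of $\mathbb R^k$, one has $|A||A^\Delta|\le\omega_k^2$, with equality only if $A$ is an ellipsoid.
- *Prékopa–Leindler.* If nonnegative integrable functions on $\mathbb R$ satisfy $\Phi(\sigma)\Psi(\tau)\le R(\frac{\sigma+\tau}2)^2$ for all $\sigma,\tau$, then $\int\Phi\int\Psi\le(\int R)^2$.

We also recall that the volume of the parallel sections of a body is positive and continuous on the interior of the interval of heights. The next observation will serve twice in the study of equality.

**Lemma 2** *Let $k$ be a finite concave function on an open interval $I$, and let $d:I\to\mathbb R$ satisfy*

$$d(\sigma)-d(\tau)\le2k\Big(\frac{\sigma+\tau}2\Big)-k(\sigma)-k(\tau)\qquad\forall\sigma,\tau\in I. \tag{4}$$

*Then $d$ is constant.*

*Proof.* The right side of (4) is symmetric, so it bounds $|d(\sigma)-d(\tau)|$. For $\sigma<\tau$, concavity shows that it is at most $\frac12(\tau-\sigma)(k'_+(\sigma)-k'_+(\tau))$, where $k'_+$ is the right derivative. Divide $[\sigma,\tau]$ into $j$ equal parts and add these estimates. We get

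$$|d(\sigma)-d(\tau)|\le\frac{\tau-\sigma}{2j}\big(k'_+(\sigma)-k'_+(\tau)\big),$$

and we let $j\to\infty$. $\square$

We first treat bodies which are symmetric about an axis.

**Proposition 3** *Let $(K,N)$ be an admissible pair of bodies, both invariant under $(x',x_n)\mapsto(-x',x_n)$. Then $|K||N|\le|\Lambda|^2$. If equality holds, then $K=T\Lambda$ and $N=T^{-\top}\Lambda$ for some $T\in GL(n)$.*

*Proof.* Write $K_s:=\{z:(z,s)\in K\}$, and define $N_t$ likewise. If $z\in K_s$ and $w\in N_t$, both numbers $st\pm\langle z,w\rangle$ lie in $[a,b]$. Hence

$$a\le st\le b,\qquad|\langle z,w\rangle|\le m(st). \tag{5}$$

The heights of $K$ and of $N$ fill two nondegenerate intervals. Since $a\ge0$, these intervals lie on the same side of $0$. Replacing $(K,N)$ by $(-K,-N)$ if necessary, we assume that all heights are nonnegative.

For interior heights $s,t$, the sections $K_s$ and $N_t$ are origin-symmetric bodies of $\mathbb R^{n-1}$. By (5) we have $m(st)>0$ and $N_t\subset m(st)K_s^\Delta$. Therefore

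$$|K_s||N_t|\le\omega_{n-1}^2\,m(st)^{n-1}. \tag{6}$$

For $\xi\in(0,1)$, let $s(\xi)$ and $t(\xi)$ be the heights below which lies the fraction $\xi$ of the volume of $K$ and of $N$. These functions are positive and of class $C^1$, with $s'=|K|/|K_s|$ and $t'=|N|/|N_t|$. The function $r:=\sqrt{st}$ is increasing, takes its values in $(\sqrt a,\sqrt b)$, and satisfies

$$r'=\frac{s't+st'}{2\sqrt{st}}\ge\sqrt{s't'}. \tag{7}$$

Relations (3), (6) and (7) give the required inequality:

$$|\Lambda|\ge\int_0^1\omega_{n-1}m(r^2)^{(n-1)/2}r'\,d\xi\ge\int_0^1\sqrt{|K_s||N_t|s't'}\,d\xi=\sqrt{|K||N|}.$$

Suppose equality holds. Then $r$ maps $(0,1)$ onto $(\sqrt a,\sqrt b)$. By continuity, (7) is an equality for every $\xi$, and so is (6) at $(s(\xi),t(\xi))$. Thus $s't=st'$, and $s/t$ is a constant $\mu^2$, $\mu>0$. Dividing the heights of $K$ by $\mu$ and multiplying those of $N$ by $\mu$, we may assume $s=t=r$.

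Equality in (6) now provides centered ellipsoids $E_t$, for $t\in(\sqrt a,\sqrt b)$, such that

$$K_t=m(t^2)^{1/2}E_t,\qquad N_t=m(t^2)^{1/2}E_t^\Delta .$$

Using (5) for two arbitrary heights $s,t\in(\sqrt a,\sqrt b)$, and the bipolar theorem, we obtain

$$E_s\subset\frac{m(st)}{\sqrt{m(s^2)m(t^2)}}\,E_t .$$

Fix $w\in\mathbb R^{n-1}\setminus\{0\}$. This inclusion shows that (4) holds for

$$d(\sigma):=\log\max\{\langle z,w\rangle:z\in E_{e^\sigma}\},\qquad k(\sigma):=\tfrac12\log m(e^{2\sigma}).$$

The function $k$ is concave, since $\log(e^{2\sigma}-a)$ and $\log(b-e^{2\sigma})$ are. By Lemma 2, $d$ is constant. As $w$ is arbitrary, $E_t$ does not depend on $t$. It is the image of the unit ball of $\mathbb R^{n-1}$ under some invertible linear map $T_0$, and $T(x',x_n):=(T_0x',x_n)$ has the required properties. $\square$

## 4 Removing the symmetry

Given a body $L$ and a unit vector $u$, identify $X$ with $u^\perp\times\mathbb R$. The *Steiner symmetral* of $L$ is

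$$\Sigma_uL:=\{(w,\tfrac12(s_1-s_2)):\ (w,s_1),(w,s_2)\in L\}.$$

It is a body with the same volume as $L$, and it is symmetric about $u^\perp$. If $L$ is symmetric about $v^\perp$ with $v\perp u$, so is $\Sigma_uL$.

The computation (9) below is the proof of Ball's inequality given in [13] and [14, Lemma 2]. It applies to our polarity because (8) is obtained from convex combinations, which respect both bounds $a$ and $b$.

**Proposition 4** *Let $L$ be a body such that $M:=L^\diamond$ has positive volume, and suppose $u^\perp$ divides $M$ into two parts of equal volume. Let $N:=(\Sigma_uL)^\diamond$. Then $|N|\ge|M|$. If equality holds, $M$ is the image of $N$ under an invertible linear map.*

*Proof.* Sections are now taken parallel to $u^\perp$. The set $N$ is compact and convex, and $N_{-t}=N_t$. Let $[-q_1,p_1]$ be the interval of heights of $M$, so that $p_1,q_1>0$. We claim that for $0<p<p_1$ and $0<q<q_1$

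$$\theta M_p+(1-\theta)M_{-q}\subset N_t,\qquad\text{where }\ \theta:=\frac q{p+q},\quad t:=\frac{2pq}{p+q}. \tag{8}$$

Indeed, let $z_1\in M_p$, $z_2\in M_{-q}$ and $(w,s_1),(w,s_2)\in L$. Then

$$\langle w,\theta z_1+(1-\theta)z_2\rangle+t\,\frac{s_1-s_2}2=\theta\big(\langle w,z_1\rangle+s_1p\big)+(1-\theta)\big(\langle w,z_2\rangle-s_2q\big),$$

and the right side is a convex combination of two numbers of $[a,b]$.

For $0<\xi<|M|/2$, define $p(\xi)$ and $q(\xi)$ by

$$\int_0^{p(\xi)}|M_\tau|\,d\tau=\xi=\int_0^{q(\xi)}|M_{-\tau}|\,d\tau .$$

These functions are of class $C^1$, with $p'=1/|M_p|$ and $q'=1/|M_{-q}|$. Let $\theta(\xi)$ and $t(\xi)$ be as in (8). The weighted arithmetic–geometric mean inequality gives

$$t'=2\big(\theta^2p'+(1-\theta)^2q'\big)\ge2(\theta p')^\theta\big((1-\theta)q'\big)^{1-\theta}.$$

By (8) and the Brunn–Minkowski inequality, $|N_t|\ge|M_p|^\theta|M_{-q}|^{1-\theta}$. Hence

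$$|N_t|\,t'\ge2\theta^\theta(1-\theta)^{1-\theta}\ge1, \tag{9}$$

and the last inequality is strict unless $\theta=1/2$. Integrating in $\xi$, we get $|N|/2\ge|M|/2$.

Suppose $|N|=|M|$. By continuity, both inequalities in (9) are equalities for all $\xi$. Thus $p=q=t$, $p_1=q_1$, and $|M_t|=|M_{-t}|=|N_t|$ for $0<t<p_1$. Since $\frac12(M_t+M_{-t})\subset N_t$, the equality case of the Brunn–Minkowski inequality yields vectors $c(t)\in u^\perp$ such that

$$M_t=N_t+tc(t),\qquad M_{-t}=N_t-tc(t)\qquad(0<t<p_1). \tag{10}$$

Let us show that $c$ is constant. Fix $w\in u^\perp$ and put $h(t):=\max\{\langle w,z\rangle:z\in N_t\}$. Insert (10) in (8), for arbitrary $p,q\in(0,p_1)$. Taking the maximum of $\langle w,\cdot\rangle$ and multiplying by $1/p+1/q$, we find

$$\frac{h(p)}p+\frac{h(q)}q+\langle w,c(p)-c(q)\rangle\le\Big(\frac1p+\frac1q\Big)h\Big(\frac{2pq}{p+q}\Big).$$

This is (4) on $I=(1/p_1,\infty)$, for $d(\sigma):=\langle w,c(1/\sigma)\rangle$ and $k(\sigma):=\sigma h(1/\sigma)$. Since $N$ is convex, $h$ is concave, hence an infimum of affine functions $\beta+\gamma t$ on $(0,p_1)$. Then $k$ is the infimum of the functions $\beta\sigma+\gamma$, so it is concave. By Lemma 2, $d$ is constant. As $w$ is arbitrary, so is $c$.

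Let $T(z,t):=(z+tc,t)$. By (10), the bodies $M$ and $TN$ have the same sections for $0<|t|<p_1$. Taking closures gives $M\subset TN$, and the equality of volumes gives $M=TN$. $\square$

**Theorem 5** *Let $0\le a<b$, and let $L,M$ be measurable subsets of $\mathbb R^n$, $n\ge2$, such that $a\le\langle x,y\rangle\le b$ for all $x\in L$, $y\in M$. Then*

$$|L|\,|M|\le|\Lambda(a,b)|^2 .$$

*Equality holds if, and only if, for some $T\in GL(n)$ the sets $L$ and $M$ are subsets of full measure of $T\Lambda(a,b)$ and $T^{-\top}\Lambda(a,b)$ respectively.*

*Proof.* We may assume that both measures are positive. The closed convex hulls of $L$ and $M$ then have interior points and form an admissible pair, so they are bounded. It therefore suffices to treat bodies.

Set $L_0:=L$. Suppose that, for some $i\le n-1$, we have orthonormal vectors $u_1,\dots,u_{i-1}$ and a body $L_{i-1}$, symmetric about each $u_j^\perp$, with $|L_{i-1}^\diamond|>0$. The function

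$$u\mapsto\big|L_{i-1}^\diamond\cap[\langle\cdot,u\rangle>0]\big|-\tfrac12|L_{i-1}^\diamond|$$

is odd and continuous on the unit sphere of $\{u_1,\dots,u_{i-1}\}^\perp$. This subspace has dimension at least $2$, so its sphere is connected and the function vanishes at some $u_i$. Set $L_i:=\Sigma_{u_i}L_{i-1}$. This body is symmetric about $u_1^\perp,\dots,u_i^\perp$, and $|L_i^\diamond|\ge|L_{i-1}^\diamond|$ by Proposition 4.

Let $K:=L_{n-1}$. After a rotation we may assume that $u_1,\dots,u_{n-1}$ are the first coordinate vectors. Then $K$ and $K^\diamond$ are invariant under $(x',x_n)\mapsto(-x',x_n)$, and Proposition 3 gives

$$|L||M|\le|L||L^\diamond|\le|K||K^\diamond|\le|\Lambda|^2 .$$

In particular $|\Lambda^\diamond|\le|\Lambda|$. Since $\Lambda\subset\Lambda^\diamond$, it follows that $\Lambda^\diamond=\Lambda$.

Suppose $|L||M|=|\Lambda|^2$. Then $M=L^\diamond$, and equality holds at each symmetrization. By Proposition 4, $M$ is a linear image of $K^\diamond$, which is a linear image of $\Lambda$ by Proposition 3. Write $M=T^{-\top}\Lambda$. Then $L\subset M^\diamond=T\Lambda$, and these two bodies have the same volume, so they coincide. The converse is immediate. $\square$

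For comparison, the classical inequality applied to the difference bodies $L-L$ and $M-M$ gives $|L||M|\le\omega_n^2((b-a)/2)^n$. For fixed $a>0$, this misses one power of $b-a$. We make no claim about the range $-b<a<0$, which does not arise below.

## 5 Sharp bounds for approximate solutions

Composing $f$ with an increasing homeomorphism of $\mathbb R$ only relabels the sets $S(r)$ and $Y_\wedge(s)$. For a general radiant function, the distance between two levels must therefore be measured on the sublevel sets themselves. We do so by a ratio of dilation.

**Theorem 6** *Let $f$ be radiant, let $s<r$, and let $\lambda>1$ be such that*

$$[f\le r]\subset\lambda\operatorname{cl}[f<s]. \tag{11}$$

*Then*

$$|S(r)|\,|Y_\wedge(s)|\le V(\lambda).$$

*Equality holds if, and only if, the closures of $S(r)$ and $Y_\wedge(s)$ are $T\Lambda(1,\lambda)$ and $T^{-\top}\Lambda(1,\lambda)$ for some $T\in GL(n)$. For every $\lambda>1$ there is a problem for which this happens.*

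*Proof.* Let $x\in S(r)$ and $y\in Y_\wedge(s)$. Since $y\in F^\nabla$, we have $\langle x,y\rangle\ge1$. By (1), $\langle\cdot,y\rangle\le1$ on $\operatorname{cl}[f<s]$, so (11) gives $\langle x,y\rangle\le\lambda$. Theorem 5 applies. A convex subset of a body has full measure in it exactly when it is dense in it, whence the description of equality.

Finally, take $f:=\|\cdot\|$, $0<s<r$, $\lambda:=r/s$ and $F:=\sqrt{rs}\,H$. Then (11) holds, $F^\nabla=(rs)^{-1/2}H$ and $[f<s]^\wedge=s^{-1}B$. Thus

$$S(r)=(rs)^{1/2}\Lambda(1,\lambda),\qquad Y_\wedge(s)=(rs)^{-1/2}\Lambda(1,\lambda).\qquad\square$$

For a convex objective, the ratio can be read from the values.

**Corollary 7** *Suppose $f$ is convex and attains its minimum at $0$, and let $f(0)<s<r$. Then*

$$|S(r)|\,|Y_\wedge(s)|\le V\Big(\frac{r-f(0)}{s-f(0)}\Big)\le c_n\Big(\frac{r-s}{s-f(0)}\Big)^{n+1}.$$

*For any prescribed values $f(0)<s<r$, the first bound is attained by some problem. The constant $c_n$ cannot be decreased.*

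*Proof.* Let $\lambda:=(r-f(0))/(s-f(0))$. If $f(x)\le r$ and $0\le t<1/\lambda$, then $f(tx)\le f(0)+t(r-f(0))<s$. Thus (11) holds. The assertions follow from Theorem 6, Lemma 1 and the example in the preceding proof, with a constant added to its objective. $\square$

In particular, in this convex case let $\alpha:=\inf(P)$ be finite and greater than $f(0)$. If $|S(\alpha+\varepsilon)|\ge c\varepsilon^p$ for some $c>0$ and all small $\varepsilon>0$, then $|Y_\wedge(\alpha-\varepsilon)|=O(\varepsilon^{n+1-p})$.

Call $f$ a *gauge* if it is finite, convex, positively homogeneous and positive away from $0$. For such objectives one can describe the extremal problems themselves.

**Corollary 8** *Let $f$ be a gauge, let $F$ be closed and convex, and let $0<s<r$. Put $\lambda:=r/s$ and $\Lambda:=\Lambda(1,\lambda)$. Then $|S(r)||Y_\wedge(s)|=V(\lambda)$ if, and only if, for some $T\in GL(n)$*

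$$T\Lambda\subset F\subset T(\Lambda^\nabla),\qquad T\Lambda\subset[f\le r]\subset\lambda T(\Lambda^\Delta).$$

*Proof.* Here $[f<s]^\wedge=\lambda[f\le r]^\Delta$, so $S(r)$ and $Y_\wedge(s)$ are closed. By Theorem 6, equality holds exactly when $T\Lambda\subset S(r)$ and $T^{-\top}\Lambda\subset Y_\wedge(s)$ for some $T$. The first inclusion means that $T\Lambda$ lies in $F$ and in $[f\le r]$. By (1), the second means that $F\subset T(\Lambda^\nabla)$ and $[f\le r]\subset\lambda T(\Lambda^\Delta)$. $\square$

In the coradiant duality the ball and the hyperboloid exchange their roles.

**Theorem 9** *Let $f$ be coradiant, let $s<r$, and let $\lambda>1$ be such that $\lambda[f\le r]\subset\operatorname{cl}[f<s]$. Then*

$$|S(r)|\,|Y_\vee(s)|\le\lambda^{-n}V(\lambda).$$

*Equality holds if, and only if, the closures of $S(r)$ and $Y_\vee(s)$ are $T\Lambda(1/\lambda,1)$ and $T^{-\top}\Lambda(1/\lambda,1)$ for some $T\in GL(n)$. For every $\lambda>1$ there is a problem for which this happens.*

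*Proof.* For $x\in S(r)$ and $y\in Y_\vee(s)$, relation (1) and the assumption give $\langle x,y\rangle\le1\le\langle\lambda x,y\rangle$. Apply Theorem 5, noting that $\Lambda(1/\lambda,1)=\lambda^{-1/2}\Lambda(1,\lambda)$.

For the last assertion, take $F:=B$, and let $f(x):=Q(x)^{-1/2}$ if $x_n>\|x'\|$ and $f(x):=+\infty$ otherwise. Then $[f\le r]=r^{-1}H$ for $r>0$, so $f$ is coradiant. For $r=1/s=\sqrt\lambda$ we have $[f<s]=\sqrt\lambda\operatorname{int}H$ and $[f<s]^\vee=\lambda^{-1/2}H$. The assumption holds, and $S(r)=Y_\vee(s)=\Lambda(1/\lambda,1)$. $\square$

For mathematical programming problems as in [15, Section 7] with a linear constraint map, only the number of constraints has to be finite.

**Corollary 10** *Let $f$ be a radiant function on a normed space $W$ which satisfies (11) for some $\lambda>1$. Let $g:W\to\mathbb R^n$ be linear and continuous, and let $C\subset\mathbb R^n$ be convex. Then the sets*

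$$L:=C\cap g([f\le r]),\qquad M:=\{y\in C^\nabla:\ f(x)\ge s\ \text{ whenever }\langle g(x),y\rangle\ge1\}$$

*of approximately optimal constraint values and of approximate multipliers satisfy $|L||M|\le V(\lambda)$.*

*Proof.* Both sets are convex. For $y\in M$ we have $\langle g(\cdot),y\rangle<1$ on $[f<s]$, hence $\langle g(\cdot),y\rangle\le\lambda$ on $[f\le r]$. Thus $1\le\langle z,y\rangle\le\lambda$ for all $z\in L$, and Theorem 5 applies. $\square$

## 6 Functional variants

The functional Blaschke–Santaló inequalities of [3], [6], [8], [12] bound $\int\varphi\int\psi$ under a condition of the form $\varphi(x)\psi(y)\le\rho(\langle x,y\rangle)$. They require evenness or a suitable choice of origin (see [11] for other couplings). When $\rho$ is quasiconcave and vanishes on the negative half-line, no such requirement is needed, and the extremal function is no longer radial. The passage from sets to functions follows Ball [6].

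**Theorem 11** *Let $\rho:\mathbb R\to[0,\infty)$ be quasiconcave and vanish on $(-\infty,0)$. Define*

$$\rho_*(x):=\min\{\rho(Q(x)),\rho(\|x\|^2)\}^{1/2}\ \text{ if }x_n\ge0,\qquad\rho_*(x):=0\ \text{ otherwise}.$$

*If $\varphi,\psi:X\to[0,\infty)$ are measurable and $\varphi(x)\psi(y)\le\rho(\langle x,y\rangle)$ for all $x,y$, then*

$$\int\varphi\int\psi\le\Big(\int\rho_*\Big)^2 .$$

*If moreover $\rho(\sigma)\rho(\tau)\le\rho(\sqrt{\sigma\tau})^2$ for all $\sigma,\tau\ge0$, then $\varphi=\psi=\rho_*$ satisfy the assumption, so the bound is attained.*

*Proof.* We may assume that $\rho_*$ is integrable and, by monotone convergence, that $\varphi$ and $\psi$ are bounded with bounded supports. We claim that for $s,t>0$

$$|[\varphi>s]|\,|[\psi>t]|\le|[\rho_*>\sqrt{st}]|^2. \tag{12}$$

The set $I:=[\rho>st]$ is an interval of $[0,\infty)$. It contains $\langle x,y\rangle$ whenever $\varphi(x)>s$ and $\psi(y)>t$. Moreover

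$$[\rho_*>\sqrt{st}]=\{x:\ x_n\ge0,\ Q(x)\in I,\ \|x\|^2\in I\}.$$

This set has finite measure, so $I$ is bounded. If $I$ has endpoints $a<b$, the set coincides with $\Lambda(a,b)$ up to a null set, and (12) follows from Theorem 5. If $I$ has at most one point and $[\psi>t]$ has positive measure, then $[\varphi>s]$ has at most one point. So in that case the left side of (12) vanishes.

We now apply the Prékopa–Leindler inequality to $\Phi(\sigma):=e^\sigma|[\varphi>e^\sigma]|$ and to the analogous functions built from $\psi$ and $\rho_*$. Their integrals are $\int\varphi$, $\int\psi$ and $\int\rho_*$, which proves the first assertion.

For the second, let $\rho_*(x)\rho_*(y)>0$. Then $x_n\ge\|x'\|$ and $y_n\ge\|y'\|$. Relation (2), quasiconcavity and the additional assumption give

$$\rho(\langle x,y\rangle)\ge\min\big\{\rho\big(\sqrt{Q(x)Q(y)}\big),\ \rho(\|x\|\|y\|)\big\}\ge\rho_*(x)\rho_*(y).\qquad\square$$

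For a gauge $f$, let $f^\circ(y):=\max\{\langle x,y\rangle:f(x)\le1\}$. Then $-f^\wedge=1/f^\circ$, so $(D^\wedge)$ amounts to minimizing $f^\circ$ over $F^\nabla$. Instead of cutting the feasible sets at one level, we may weight their points by their values.

**Corollary 12** *Let $f$ be a gauge and let $F$ be a nonempty convex set with $0\notin F$. Let $w:(0,\infty)\to[0,\infty)$ be nonincreasing, with $w(\sigma)w(\tau)\le w(\sqrt{\sigma\tau})^2$ for all $\sigma,\tau>0$. Then*

$$\int_Fw(f(x))\,dx\int_{F^\nabla}w(f^\circ(y))\,dy\le\Big(\int_Hw(\|x\|)\,dx\Big)^2,$$

*with equality for $f=\|\cdot\|$ and $F=H$.*

*Proof.* For $x\in F$ and $y\in F^\nabla$ we have $1\le\langle x,y\rangle\le f(x)f^\circ(y)$. Hence $w(f(x))w(f^\circ(y))\le\rho(\langle x,y\rangle)$, where $\rho(\tau):=w(\sqrt\tau)^2$ for $\tau\ge1$ and $\rho(\tau):=0$ otherwise. This function is quasiconcave, and $\rho_*$ equals $w(\|\cdot\|)$ on $H$ and vanishes elsewhere. Theorem 11 gives the inequality, and $H^\nabla=H$ gives the case of equality. $\square$

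The choice $w(t)=e^{-\beta t}$ gives the sharp bound for the product of the partition functions of the two problems at any inverse temperature $\beta>0$. The choice $f=\|\cdot\|$, $w(t)=e^{-t^2/2}$ returns the Gaussian inequality of [4, Thm 1.7], here without its symmetry assumption.
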